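\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ln}[1]{\|#1\|_{L^2}}
\newcommand{\STop}{\mathrm{STop}_k}
\newcommand{\CASA}{\mathrm{CASA}}

\begin{document}
\title{Tight Round Complexity of Byzantine-Resilient Federated Learning\\ via Clipped and Sparsified Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Federated Learning (FL) server may have to learn from updates that are both sparsified and partly malicious. Xu, Zhang and Hu gave a resilience bound for their Top-$k$ rule LASA, but its limiting error contains the gradient noise, the full data heterogeneity and a sparsification error. Other methods reach the optimal limiting error, and the best published bound then pays a factor $1+(d/k)\sqrt{f/n}$ in rounds, where $d$ is the dimension and $f$ of the $n$ clients are malicious. We propose Clipped And Sparsified Aggregation (CASA), which applies Top-$k$ in random coordinates to a tree of gradient differences. It reaches the optimal order of error for every $k\ge1$ and every $1\le f<n/2$, with no bound on the updates. For $f/n$ bounded away from $1/2$, it lowers the factor above to $1+d/(k\sqrt{nf})$. We also prove a lower bound for all algorithms with $b$-bit messages. In high dimension, for target errors below the heterogeneity level, the two bounds agree up to universal constants in every parameter when the attacker may change its victims each round. For a fixed set of malicious clients, they agree in every term that depends on the message length.
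\end{abstract}

\section{Introduction}
In Federated Learning (FL)~\cite{fedavg}, a server trains a model in $\R^d$ from the updates of $n$ clients whose data it never sees. It therefore cannot verify those updates, and one Byzantine client can move their average anywhere~\cite{krum}. Robust aggregation limits this damage. With $f$ malicious clients and gradient heterogeneity $\bar\zeta$, the best possible squared gradient norm has order $\kappa_*\bar\zeta$, where $\kappa_*:=f/(n-2f)$~\cite{bucket,nnm,tight}.

Xu, Zhang and Hu~\cite{lasa} studied what can be guaranteed when only $k$ entries of each update are used. Their rule LASA filters Top-$k$ sparsified updates layer by layer. For $T$ rounds of $\tau$ local steps on $\mu$-smooth losses, their main theorem states
\begin{equation}\label{eq:lasa}
\E\|\nabla\cL_\B(\widetilde\theta)\|^2\le \frac{D}{T\eta}+\kappa(\mu\eta+1)+7\tau\bar\zeta+(1+\tau)\bar\nu .
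\end{equation}
Here $\cL_\B$ is the benign loss, $D$ the initial gap, $\eta$ the learning rate and $\bar\nu$ the gradient variance. The coefficient $\kappa$ involves a sparsification error and assumed bounds on the norms of benign and malicious updates. Only the first term of \eqref{eq:lasa} decreases with $T$.

Methods based on error feedback, momentum or variance reduction attain the optimal limiting error with sparse messages~\cite{dasha,ef21sgdm,rosdhb}. They need more rounds to do so. If a constant fraction of the clients is malicious, their bounds lose the whole factor $d/k$, however many clients there are.

We show that this loss is avoidable and determine the true cost. Our rule \textbf{CASA} (\textbf{C}lipped \textbf{A}nd \textbf{S}parsified \textbf{A}ggregation) keeps two features of LASA: an individual Top-$k$ mask for each client and a data-driven control of magnitudes. It gives each client its own random coordinates, so that benign messages complement one another and malicious messages are hard to align. We make three contributions.
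\begin{itemize}[leftmargin=*]
\item We prove that FL with CASA reaches error $O(\kappa_*\bar\zeta)$ for all $k\ge1$ and $1\le f<n/2$ (Theorem~\ref{thm:upper}). For $f\le0.49n$ and $\omega:=d/(nk\ln(ed/k))$, the bound that replaces \eqref{eq:lasa} is
\begin{equation}\label{eq:rate}
\E\|\nabla\cL_\B(\widetilde\theta)\|^2=O\bigg(\frac fn\bar\zeta+\frac{(1+\omega)\mu D+\omega\bar\zeta}{T}
+\Big(\frac{\mu D\big(\omega\sqrt{\bar\zeta}+\sqrt{\omega\bar\nu/\tau}\big)}{T}\Big)^{2/3}+\sqrt{\frac{f\mu D\bar\nu}{n\tau T}}\bigg).
\end{equation}
\item At the optimal error, the sparsification term in our round complexity is smaller than the best published one~\cite{dasha} by a factor of order at least $f$. Under a mild condition on $k$, the guarantee also holds against a \emph{mobile} attacker, which chooses $f$ messages to overwrite in each round after reading all of them.
\item We prove a matching lower bound, with no logarithmic gap, for arbitrary randomized algorithms with $b$-bit messages (Theorem~\ref{thm:lower}). It covers local steps, error feedback, and coordinate-wise, layer-wise and model-wise rules.
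\end{itemize}

\section{Related Works}
\textbf{Robust aggregation.} Classical rules include Krum~\cite{krum} and the trimmed mean~\cite{trmean}. Bucketing~\cite{bucket} and nearest-neighbor mixing~\cite{nnm} give the optimal order of error on non-IID data. Without compression, local steps are analyzed in~\cite{fedro} and tight bounds are studied in~\cite{shi,ruan}. We use centered clipping, which is due to Karimireddy, He and Jaggi~\cite{cc}. Choosing the clipping radius as an order statistic follows~\cite{arc}. Mobile adversaries come from cryptography~\cite{mobile}.

\textbf{Defenses with compressed updates.} Byz-VR-MARINA~\cite{marina} combines unbiased compression with variance reduction. Byz-DASHA-PAGE~\cite{dasha} improves it and is the closest predecessor of Theorem~\ref{thm:upper}. RoSDHB~\cite{rosdhb} uses a mask shared by all clients and needs only the average loss to be smooth. Top-$k$ with stochastic gradients is treated in~\cite{ef21sgdm,dm21}. Section~\ref{sec:eval} compares the guarantees. Two of our tools come from outside this literature. Quantization in random coordinates is standard in distributed mean estimation~\cite{suresh,drive}. Nested and tree-shaped gradient differences appear in~\cite{snvrg,tree}.

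\textbf{Lower bounds.} The non-convex lower bounds of~\cite{huang,tyurin} restrict the compressor or the form of the algorithm. Bounds for arbitrary messages are known for Gaussian mean estimation~\cite{braverman,barnes}, and our Lemma~\ref{lem:comm} is a list version that uses the orthogonality argument of~\cite{barnes}. We hide a chain by a random rotation as in~\cite{carmon}, and use a rarely informative oracle as in~\cite{arjevani}. Peng, Tang and Jia~\cite{dense} spread a weak signal over individually smooth components to bound the number of \emph{gradient queries}. Our instance spreads its signal in the same spirit, but makes each link of the chain expensive in \emph{bits}. A square-root term coupling noise and compression appears, without attackers, in~\cite{shadow}.

\section{Our Solution: CASA}
In one round, each client evaluates at most $\tau$ stochastic gradients and uploads one message. The set $\B$ of benign clients has size at least $n-f$. A \emph{static} attacker controls the clients outside $\B$. A \emph{mobile} attacker may also overwrite benign messages, up to a total of $f$ messages per round. Appendix~\ref{app:model} gives the details. We write
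\[
\delta:=f/n,\qquad \gamma:=1-2\delta,\qquad \kappa_*=\delta/\gamma .
\]
The letters $c,C$ denote positive universal constants that may change from line to line.

\textbf{Sparsification in random coordinates.} Top-$k$ in fixed coordinates is biased even without an attack. The gradients $(1,\frac12)$ and $(-1,\frac12)$ have mean $(0,\frac12)$, whereas their Top-$1$ versions have mean zero. CASA removes this bias by multiplying each vector by a fresh Gaussian matrix before encoding it.

\begin{definition}[Signed Top-$k$ encoder]
Let $\Sigma\subset\R^d$ be the set of vectors with $k$ entries in $\{\pm k^{-1/2}\}$ and all other entries zero. Let $\STop(x)$ be a maximizer of $\ip{x}{u}$ over $u\in\Sigma$. It records the positions and signs of the $k$ entries of $x$ of largest magnitude. Put $W:=\E\max_{u\in\Sigma}\ip gu$ for $g\sim N(0,I_d)$.
\end{definition}

\textbf{Adaptive clipping.} Algorithm~\ref{alg:casa} estimates the benign mean of vectors $z_i$ held by the clients. The server first collects magnitudes and fixes a radius $\lambda$. It then decodes the directions and weights them by their clipped magnitudes. One pass suffices when $f/n$ is small. Otherwise the server recenters and repeats.

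\begin{algorithm}[t]
\caption{$\CASA_\epsilon(\{z_i\})$, with precision $\epsilon\in(0,1/20]$}\label{alg:casa}
\begin{algorithmic}[1]
\STATE $(J,\epsilon')\leftarrow(1,\epsilon)$ if $\delta\le1/400$, and $(J,\epsilon')\leftarrow(\lceil20/\gamma\rceil,\gamma/40)$ otherwise
\STATE $M\leftarrow\lceil d/(nW^2\epsilon'^2)\rceil$, \ $\hat z\leftarrow0$
\FOR{each of $J$ passes}
\STATE The server broadcasts $\hat z$, and client $i$ reports $r_i=\|z_i-\hat z\|$ \hfill$\lhd$ one round
\STATE $\lambda\leftarrow$ the $2f$-th largest report if $\delta\le1/400$, and one third of the $\lceil n/2\rceil$-th largest otherwise
\FOR{$t=1,\dots,M$}
\STATE The server gives client $i$ a fresh $d\times d$ matrix $A_{it}$ with i.i.d.\ $N(0,1)$ entries
\STATE Client $i$ uploads $(r_{it},u_{it})=\big(r_i,\ \STop(A_{it}(z_i-\hat z))\big)$ \hfill$\lhd$ one round
\ENDFOR
\STATE $\hat z\leftarrow\hat z+\frac1{nMW}\sum_{i,t}\min\{r_{it},\lambda\}\,A_{it}^\top u_{it}$
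\ENDFOR
\STATE \textbf{return} $\hat z$
\end{algorithmic}
\end{algorithm}

\textbf{A tree of gradient differences.} Gradients at nearby points differ little, so their difference needs less relative precision than a gradient does. The errors of a robust rule are biased, however, and may add up along a long chain of differences. Algorithm~\ref{alg:fl} arranges the differences in a binary tree, where the errors along a path form a geometric series. The tree stops at the scale $h$ at which minibatch noise dominates.

Let $R$ be the target error and $\alpha\le1/4000$ a small universal constant. With $\omega=d/(nk\ln(ed/k))$, set
\[
\eta=\frac\alpha\mu,\qquad S=\Big\lceil\frac{8\mu D}{\alpha R}\Big\rceil,\qquad
B=\tau\Big\lceil1+\frac{\kappa_*\bar\nu}{\alpha^2\tau R}+\sqrt{\frac{\omega\bar\nu}{\tau R}}\,\Big\rceil,\qquad \nu_B=\frac{\bar\nu}B .
\]
Let $h\le q$ be the least elements of $\{1,2,4,\dots\}$ with $h^2\ge\nu_B/R$ and $q^2\ge(\bar\zeta+\nu_B)/R$. Step $s$ has a length $\ell_s$, a parent $p(s)$ and a precision $\epsilon_s$:
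\[
(\ell_s,\ p(s),\ \epsilon_s)=\begin{cases}
\big(\gcd(s,q),\ s-\ell_s,\ \alpha\ell_s^{-3/4}q^{-1/4}\big)&\text{if }h\mid s,\\[2pt]
\big(h,\ h\lfloor s/h\rfloor,\ \alpha/h\big)&\text{if }h\nmid s.
\end{cases}
\]
We call $s$ a \emph{root} if $q\mid s$, a \emph{leaf} if $h\nmid s$, and \emph{inner} otherwise. The symbol $\hat g_i(\theta)$ denotes an average of $B$ fresh stochastic gradients, which takes $B/\tau$ rounds to compute.

\begin{algorithm}[t]
\caption{FL with CASA}\label{alg:fl}
\begin{algorithmic}[1]
\STATE Client $i$ computes $z_i=\hat g_i(\theta^0)$, and the server sets $g\leftarrow0$
\STATE Repeat $\lceil\log_2S\rceil$ times: $g\leftarrow g+\CASA_{1/20}(\{z_i-g\})$ \hfill$\lhd$ warm start
\STATE $g^0\leftarrow g+\CASA_{\epsilon_0}(\{z_i-g\})$
\FOR{$s=1,\dots,S-1$}
\STATE $\theta^s\leftarrow\theta^{s-1}-\eta g^{s-1}$
\STATE $z_i\leftarrow\hat g_i(\theta^s)-g^{p(s)}$ if $s$ is a root, and $z_i\leftarrow\hat g_i(\theta^s)-\hat g_i(\theta^{p(s)})$ otherwise
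\STATE $g^s\leftarrow g^{p(s)}+\CASA_{\epsilon_s}(\{z_i\})$
\ENDFOR
\STATE \textbf{return} $\widetilde\theta$, drawn uniformly from $\theta^0,\dots,\theta^{S-1}$
\end{algorithmic}
\end{algorithm}

\section{Robustness and Resilience Analysis of CASA}
Let $\cL_\B=|\B|^{-1}\sum_{i\in\B}\cL_i$, and suppose $\cL_\B(\theta^0)-\inf\cL_\B\le D$. We use the first three assumptions of~\cite{lasa}.

\begin{assumption}[Smoothness]\label{a1}
For each $i\in\B$, the gradient $\nabla\cL_i$ is $\mu$-Lipschitz.
\end{assumption}
\begin{assumption}[Gradient noise]\label{a2}
Each gradient evaluation of a client $i\in\B$ uses an independent sample, is unbiased, and has variance at most $\nu_i^2$. We put $\bar\nu=|\B|^{-1}\sum_{i\in\B}\nu_i^2$.
\end{assumption}
\begin{assumption}[Heterogeneity]\label{a3}
At every $\theta$, we have $|\B|^{-1}\sum_{i\in\B}\|\nabla\cL_i(\theta)-\nabla\cL_\B(\theta)\|^2\le\bar\zeta$.
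\end{assumption}

Our upper bounds hold for every $k$ against a static attacker. Against a mobile attacker they require
\begin{equation}\label{eq:mobile}
W^2\ge8\gamma^{-2}\ln(en/f),
\end{equation}
which holds once $k\ln(ed/k)\ge C\gamma^{-2}\ln(en/f)$.

\subsection{Robustness analysis of CASA}
As in~\cite{lasa}, we measure a rule by its mean squared distance from the benign mean. Write $\Ln X=(\E\|X\|^2)^{1/2}$.

\begin{lemma}[Robustness of CASA]\label{lem:robust}
Let $1\le f<n/2$ and $1\le k\le d$, and assume \eqref{eq:mobile} if the attacker is mobile. Fix benign inputs with mean $\bar z$ and spread $V=|\B|^{-1}\sum_{i\in\B}\|z_i-\bar z\|^2$. Then $\CASA_\epsilon$ takes at most $C\gamma^{-3}(1+\omega/\epsilon^2)$ rounds, and
\[
\Ln{\hat z-\bar z}\le\min\{K(\epsilon),\tfrac12\}\,\|\bar z\|+K(\epsilon)\sqrt V,\qquad K(\epsilon):=500(\sqrt{\kappa_*}+\epsilon).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:lemma}.\end{proof}

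\begin{remark}
\textbf{(1) No sparsification error.} Repeating the rule around its last output removes the first term geometrically and leaves a squared error $O((\kappa_*+\epsilon^2)V)$. The choice of $k$ affects only the number of rounds. \textbf{(2) Why Top-$k$.} A benign client sends the element of $\Sigma$ best aligned with its vector. To first order, a malicious message therefore has no more influence than a benign one of the same magnitude. This preserves the breakdown point $1/2$.
\end{remark}

\subsection{Resilience analysis of FL with CASA}
\begin{definition}[$(f,R)$-Byzantine resilience~\cite{nnm,lasa}]
An algorithm is $(f,R)$-Byzantine resilient if its output satisfies $\E\|\nabla\cL_\B(\widetilde\theta)\|^2\le R$ on every problem obeying Assumptions~\ref{a1}--\ref{a3} with gap at most $D$, against every attacker with budget $f$.
\end{definition}

Both theorems are stated in terms of the following quantity, defined for $R>0$:
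\begin{equation}\label{eq:T}
\mathcal T(\omega):=\frac{\mu D}R\bigg[1+\frac{f\bar\nu}{n\tau R}+\omega\Big(1+\sqrt{\bar\zeta/R}\Big)+\sqrt{\frac{\omega\bar\nu}{\tau R}}\bigg]+\frac{\omega\bar\zeta}R .
\end{equation}

\begin{theorem}[Resilience of FL with CASA]\label{thm:upper}
Let $1\le f<n/2$ and $1\le k\le d$, and assume \eqref{eq:mobile} if the attacker is mobile. If $C\kappa_*\bar\zeta\le R\le2\mu D$, then Algorithm~\ref{alg:fl} is $(f,R)$-Byzantine resilient and takes at most
\[
C\gamma^{-3}\,\mathcal T\Big(\frac d{nk\ln(ed/k)}\Big)
\]
rounds. It can be run with messages of $O(k\ln(ed/k)+\ln(n\mu D/R))$ bits.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{theorem}[Lower bound for all algorithms]\label{thm:lower}
Let $1\le f<n/2$, $\bar\zeta/n\le R\le c\min\{\bar\zeta,\mu D\}$ and $d\ge C(n+\mu D/R)\ln(n\tau T\mu D/R)$. If a $T$-round algorithm with $b$-bit messages is $(f,R)$-Byzantine resilient against mobile attackers, then
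\[
T\ge c\,\mathcal T\Big(\frac d{nb}\Big).
\]
If it is only resilient against static attackers, the same bound holds with $f\bar\nu/(n\tau R)$ replaced by $\bar\nu/(n\tau R)$ in \eqref{eq:T}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}
\textbf{(1) The rate.} If $R>2\mu D$, then $\theta^0$ already meets the target. Solving \eqref{eq:T} for $R$ therefore gives \eqref{eq:rate}.

\textbf{(2) Tightness.} Where both theorems apply, $\gamma\ge1/2$ and the messages of CASA have $b=\Theta(k\ln(ed/k))$ bits. The optimal number of rounds against mobile attackers is then $\Theta(\mathcal T(d/(nb)))$. With exact gradients and $R$ of the optimal order $f\bar\zeta/n$, it equals
\[
\Theta\bigg(\frac{\mu D}R\Big(1+\frac d{b\sqrt{nf}}\Big)+\frac d{bf}\bigg)
\]
against either kind of attacker.

\textbf{(3) What is not settled.} The two ranges of $R$ overlap only when $f/n$ is below a universal constant, so we do not claim that the factor $\gamma^{-3}$ is optimal. Against static attackers, our bounds differ by a factor $f$ in the noise term that does not involve $\omega$.
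\end{remark}

\section{Evaluation}\label{sec:eval}
\textbf{Comparison of guarantees.} Our evaluation is theoretical. Table~\ref{tab} lists the number of rounds needed to reach the optimal order of error. CASA improves the sparsification term of Byz-DASHA-PAGE by a factor $f$, and those of RoSDHB and Byz-EF21-SGDM by a factor $\sqrt{nf}$. When a quarter of the clients is malicious, the term falls from $d/k$ to $d/(nk)$.

\begin{table}[h]
\centering
\caption{Rounds to reach $R=\Theta(f\bar\zeta/n)$ with $k$ entries per message, in units of $\mu D/R$, for $1\le f\le n/4$ and $\tau=1$. Constants and initialization costs are omitted, as is the further gain of CASA from the factor $\ln(ed/k)$.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Method&Gradients&Rounds\\
\midrule
LASA~\cite{lasa}&stochastic&target not guaranteed by \eqref{eq:lasa}\\[2pt]
RoSDHB~\cite{rosdhb}&exact&$\frac dk$\\[3pt]
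Byz-DASHA-PAGE~\cite{dasha}&exact&$1+\frac dk\sqrt{f/n}$\\[3pt]
Byz-EF21-SGDM~\cite{ef21sgdm}&stochastic&$\frac dk+(\frac dk)^{2/3}(\frac{\bar\nu}R)^{1/3}+\sqrt{\frac{d\bar\nu}{kR}}+\frac{f\bar\nu}{nR}$\\[3pt]
CASA&stochastic&$1+\frac d{k\sqrt{nf}}+\sqrt{\frac{d\bar\nu}{nkR}}+\frac{f\bar\nu}{nR}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Limitations.} Theorem~\ref{thm:upper} concerns a new rule, and says nothing further about LASA itself. Unlike LASA, CASA needs an upper bound $f$ and is tuned with the problem constants. It assumes full participation and spends $O(d^2)$ operations per message. Our universal constants are large. The results of~\cite{dasha,rosdhb} also allow the heterogeneity to grow with the gradient norm, which we do not treat.

\section{Conclusion}
Sparsified aggregation can reach the optimal order of Byzantine error for every sparsity level and every honest majority. CASA does so by combining Top-$k$ in random coordinates, adaptive clipping and a tree of gradient differences. In the range of Theorem~\ref{thm:lower}, no algorithm with messages of the same length improves its dependence on that length by more than a constant. Whether fast structured transforms can replace the Gaussian matrices remains open.

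\section{Appendix}
\subsection{Attack and defense models}\label{app:model}
\textbf{Attack model.} The set $\B$ is fixed before training. In each round the attacker replaces the messages of a set $\mathcal F\supseteq[n]\setminus\B$ with $|\mathcal F|\le f$. It knows the losses and everything drawn or computed so far, including the samples, matrices and messages of the current round. It does not know future random draws. A static attacker always takes $\mathcal F=[n]\setminus\B$, as in~\cite{lasa}. A mobile attacker chooses $\mathcal F$ anew in each round. A malformed message is read as a fixed valid one.

\textbf{Defense model.} The server has no data, and its broadcasts are unrestricted. CASA accepts one reply for each matrix it hands out, and it never links messages from different rounds. In Theorem~\ref{thm:lower}, an algorithm may also use client identities, unlimited memory, shared randomness and $\tau$ adaptively chosen query points per client and round. The server produces the output.

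\subsection{Proof preliminaries}
We use the following standard facts. Auxiliary notation is local to each proof.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item An $a$-Lipschitz function of a standard Gaussian vector has variance at most $a^2$ and is sub-Gaussian with variance proxy $a^2$. The expected maximum of $Q$ centered variables with proxy $a^2$ is at most $a\sqrt{2\ln Q}$~\cite{blm}.
\item If $\Gamma$ is a standard Gaussian $d\times p$ matrix and $\mathcal X$ is a finite subset of the sphere of radius $a$ in $\R^p$, then $\E\max_{x\in\mathcal X}\|\Gamma x\|\le a\sqrt d+\E\max_{x\in\mathcal X}\ip gx$, where $g\sim N(0,I_p)$~\cite{gordon}.
\item A standard Gaussian vector conditioned on a set of probability $p$ can be coupled with an unconditioned one so that their mean squared distance is at most $2\ln(1/p)$~\cite{talagrand}.
\item If $e$ is uniform on the unit sphere of $\R^p$, then $\Pr(|\ip ex|\ge1)\le2\exp(-p/(2\|x\|^2))$.
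\end{enumerate}
We also have $W^2\ge ck\ln(ed/k)$. To see this, form $k$ disjoint groups of $p=\lfloor d/k\rfloor$ coordinates, take the largest entry of each, and use $\E\max_{j\le p}|g_j|\ge c\sqrt{\ln(ep)}$.

\subsection{Proof of Lemma~\ref{lem:robust}}\label{app:lemma}
The rule takes $J(1+M)$ rounds, and $d/(nW^2)\le C\omega$. This gives the round count.

\textbf{One pass.} Condition on the past up to the choice of $\lambda$. Let $x=\|\bar z-\hat z\|$ be the error before the pass and $x^+$ the error after it. Put $\varrho^2=|\B|^{-1}\sum_{i\in\B}r_i^2=x^2+V$. We claim that
\begin{equation}\label{eq:pass}
x^+\le\beta+\xi,\qquad \beta:=\frac1{|\B|}\sum_{i\in\B}(r_i-\lambda)_++(2+\gamma)\delta\lambda,\qquad \xi\ge0,\quad \Ln\xi\le\epsilon'(\varrho+4\sqrt\delta\,\lambda).
\end{equation}

For a unit vector $v$ and a Gaussian matrix $A$, let $u=\STop(Av)$. Then
\[
A^\top u=\ip{Av}u\,v+(I-vv^\top)A^\top u .
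\]
The scalar $\ip{Av}u$ has mean $W$ and variance at most $1$, by (F1). Given $Av$, the second term has law $N(0,I-vv^\top)$. Thus $A^\top u/W$ has mean $v$ and total variance at most $d/W^2$.

For $i\in\B$, let $w_i$ be $z_i-\hat z$ clipped to length $\lambda$, and let $\bar w$ be the mean of these vectors. The distance from $\bar w$ to $\bar z-\hat z$ is at most the first term of $\beta$. For $i\notin\B$, put $w_i=\bar w$, whose norm is at most $\min\{\lambda,\varrho\}$. If all $n$ clients encoded their $w_i$ and nothing were overwritten, the increment of $\hat z$ would have mean $\bar w$ and variance at most $d\varrho^2/(nMW^2)\le\epsilon'^2\varrho^2$.

The true increment differs from this ideal one in at most $f$ terms per round. Define
\[
\Xi=\max\Big\|\sum_{t=1}^M\sum_{i\in\mathcal F_t}A_{it}^\top u_{it}\Big\|,
\]
where the maximum is over all $u_{it}\in\Sigma$ and all sets $\mathcal F_t$ of size $f$. For a static attacker, all $\mathcal F_t$ are instead one fixed $f$-set containing $[n]\setminus\B$. The norm is convex and $\Sigma=-\Sigma$, so inserting coefficients from $[0,\lambda]$ gives a vector of norm at most $\lambda\Xi$. Apply this to the removed terms and to the inserted terms. The two increments then differ by at most $2\lambda\Xi/(nMW)$.

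We bound $\Xi$ by (F2), with $a=\sqrt{Mf}$. For independent standard Gaussian vectors $g_i$ and a fixed $f$-set $\mathcal F$, the sum $\sum_{i\in\mathcal F}\max_{u\in\Sigma}\ip{g_i}u$ has mean $fW$ and is $\sqrt f$-Lipschitz. By (F1) and \eqref{eq:mobile}, its expected maximum over $\mathcal F$ is at most
\[
fW+f\sqrt{2\ln(en/f)}\le(1+\gamma/2)fW .
\]
In the static case there is no maximum over $\mathcal F$, and \eqref{eq:mobile} is not needed. Hence $\E\Xi\le(1+\gamma/2)MfW+\sqrt{Mfd}$. Since $\Xi$ is $\sqrt{Mf}$-Lipschitz,
\[
\Ln{(\Xi-(1+\gamma/2)MfW)_+}\le2\sqrt{Mfd}.
\]
Multiplying by $2\lambda/(nMW)$ and using $d/(nMW^2)\le\epsilon'^2$ proves \eqref{eq:pass}.

\textbf{The case $\delta\le1/400$.} At least $f$ benign magnitudes are $\ge\lambda$, so $\sqrt\delta\,\lambda\le\varrho$. At most $3f$ benign magnitudes exceed $\lambda$, counting those that were overwritten. By Cauchy--Schwarz, the first term of $\beta$ is at most $\sqrt{3f/|\B|}\,\varrho\le2\sqrt\delta\,\varrho$. Therefore
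\[
\Ln{x^+}\le5(\sqrt\delta+\epsilon)(\|\bar z\|+\sqrt V).
\]
The lemma follows because $5(\sqrt\delta+\epsilon)\le\min\{K(\epsilon),1/2\}$.

\textbf{The case $\delta>1/400$.} Put $\Delta=\sqrt{2V/\gamma}$. At least $n/2-f=\gamma n/2$ benign magnitudes lie weakly on each side of $3\lambda$. Also $\sum_{i\in\B}(r_i-x)^2\le nV$. Hence $|3\lambda-x|\le\Delta$. Note that $(2+\gamma)\delta\le1-\gamma/2$.

If $x\le4\Delta$, then $\beta\le\varrho+\lambda\le7\Delta$. If $x>4\Delta$, then $x/4\le\lambda\le\varrho/2$ and $V\le\gamma x^2/32$. In that case $(r-\lambda)_+\le r^2/(2\varrho)+\varrho/2-\lambda$ for every $r$, so
\[
\beta\le\varrho-\frac{\gamma\lambda}2\le x+\frac V{2x}-\frac{\gamma x}8\le\Big(1-\frac\gamma{10}\Big)x .
\]
In both cases the excess $y=(x-7\Delta)_+$ satisfies $y^+\le(1-\gamma/10)y+\xi$. Conditionally, $\Ln\xi\le2\epsilon'(x+\Delta)\le\frac\gamma{20}(y+8\Delta)$. Removing the conditioning gives
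\[
\Ln{y^+}\le\Big(1-\frac\gamma{20}\Big)\Ln y+\frac\gamma{20}\cdot8\Delta .
\]
After $J\ge20/\gamma$ passes, $\Ln{\hat z-\bar z}\le\|\bar z\|/2+15\Delta$. Finally, $\Delta^2\le800\kappa_*V$, $15\sqrt{800}\le500$ and $K(\epsilon)\ge1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Assume $\kappa_*\bar\zeta\le\alpha^2R$. Until $\alpha$ is fixed below, the constants $C$ do not depend on it. We first let magnitudes be sent exactly. Put $e^s=g^s-\nabla\cL_\B(\theta^s)$. For a random sequence $X$, define
\[
\|X\|_*^2=\frac1S\sum_{s<S}\E\|X^s\|^2,\qquad G=\|g\|_* .
\]
All second moments are finite, by Lemma~\ref{lem:robust} and induction on $s$.

\textbf{Parameters.} Let $\sigma_0^2=\bar\zeta+\nu_B$. We have $\sigma_0^2\le q^2R$, $\kappa_*\sigma_0^2\le2\alpha^2R$ and $1/n\le\kappa_*$. So the noise in the benign mean of the vectors $\hat g_i(\theta)$ has $L^2$ norm at most $\sqrt{2\nu_B/n}\le2\alpha\sqrt R$. If $q>1$, then $q^2<4\sigma_0^2/R$ and $\sqrt{\kappa_*}\,q\le3\alpha$, whence
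\begin{equation}\label{eq:K}
\ell_sK(\epsilon_s)\le2000\alpha(\ell_s/q)^{1/4}\ \text{ if }h\mid s,\qquad \ell_sK(\epsilon_s)\le2000\alpha\ \text{ at leaves}.
\end{equation}
If $q=1$, every step is a root. For every $q$, the root coefficient $K_0=K(\alpha/q)$ satisfies
\begin{equation}\label{eq:K0}
K_0\sigma_0\le C\alpha\sqrt R,\qquad \min\{K_0,\tfrac12\}\le\frac1{2q}.
\end{equation}

\textbf{Roots.} At a root, $\E V\le\sigma_0^2$. Smoothness gives $\|\nabla\cL_\B(\theta^0)\|^2\le2\mu D\le\alpha RS/4$, and $S\ge4/\alpha$. By Lemma~\ref{lem:robust}, the warm start ends at $L^2$ distance at most
\[
\frac{\sqrt{2\mu D}+2\alpha\sqrt R}S+2K(1/20)\sigma_0\le C\alpha\sqrt R+50\sigma_0
\]
from the benign minibatch mean. One more call and \eqref{eq:K0} give $\Ln{e^0}\le C\alpha\sqrt R$.

At a later root $s$, the mean input is $\nabla\cL_\B(\theta^s)-\nabla\cL_\B(\theta^{s-q})-e^{s-q}$ plus minibatch noise. Lemma~\ref{lem:robust} and \eqref{eq:K0} give
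\begin{equation}\label{eq:root}
\Ln{e^s}\le\tfrac12\Ln{e^{s-q}}+\frac\mu{2q}\Ln{\theta^s-\theta^{s-q}}+C\alpha\sqrt R .
\end{equation}
For every $s\ge1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:move}
\mu^2\|\theta^s-\theta^{p(s)}\|^2\le\alpha^2\ell_s\sum_{p(s)\le t<s}\|g^t\|^2 .
\end{equation}
Let $\bar e^s=e^{q\lfloor s/q\rfloor}$. Each root occurs $q$ times in this sequence, except that the last may occur fewer times. Minkowski's inequality, \eqref{eq:root} and \eqref{eq:move} yield $\|\bar e\|_*\le\frac12\|\bar e\|_*+\frac\alpha2G+C\alpha\sqrt R$. Thus $\|\bar e\|_*\le C\alpha(G+\sqrt R)$.

\textbf{Inner steps and leaves.} For such a step put $\xi^s=e^s-e^{p(s)}$. The inputs satisfy
\[
\E(\|\bar z\|^2+V)\le\mu^2\E\|\theta^s-\theta^{p(s)}\|^2+2\nu_B .
\]
The noise in $\bar z$ has $L^2$ norm at most $2\sqrt{\nu_B/n}\le2K(\epsilon_s)\sqrt{\nu_B}$, and $\nu_B\le\ell_s^2R$. Lemma~\ref{lem:robust} gives
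\begin{equation}\label{eq:edge}
\Ln{\xi^s}\le5K(\epsilon_s)\big(\mu\Ln{\theta^s-\theta^{p(s)}}+\ell_s\sqrt R\big).
\end{equation}

Follow the parents of $s$ until the first root. This writes $e^s$ as the sum of $\bar e^s$, at most one leaf term, and at most one inner term of each length $\ell\in\{h,2h,\dots,q/2\}$.

An inner step $s$ of length $\ell$ is used only by the steps $s,\dots,s+\ell-1$, and the intervals $[s-\ell,s)$ of these inner steps are disjoint. By \eqref{eq:K}, \eqref{eq:move} and \eqref{eq:edge}, the terms of length $\ell$ form a sequence of $\|\cdot\|_*$-norm at most $C\alpha(\ell/q)^{1/4}(G+\sqrt R)$.

A leaf is used only by itself, and each $g^t$ occurs in \eqref{eq:move} for at most $h$ leaves. So the leaf terms have norm at most $C\alpha(G+\sqrt R)$. Summing the geometric series over $\ell$ gives
\begin{equation}\label{eq:err}
\|e\|_*\le C\alpha(G+\sqrt R).
\end{equation}

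\textbf{Descent.} Fix $\alpha$ so small that \eqref{eq:err} implies $\|e\|_*^2\le(G^2+R)/4$. Since $\mu\eta\le1/2$,
\[
\cL_\B(\theta^s-\eta g^s)\le\cL_\B(\theta^s)-\frac\eta2\|\nabla\cL_\B(\theta^s)\|^2-\frac\eta4\|g^s\|^2+\frac\eta2\|e^s\|^2 .
\]
Summing over $s<S$ gives
\begin{equation}\label{eq:final}
\E\|\nabla\cL_\B(\widetilde\theta)\|^2+\frac{G^2}4\le\frac{2D}{\eta S}+\frac R4\le\frac R2 .
\end{equation}

\textbf{Number of rounds.} There are $\lceil S/q\rceil$ roots and at most $S/\ell$ inner steps of length $\ell$. With $H=\sqrt{\bar\zeta/R}$ we have $q\le2(H+h)$. Hence
\[
\sum_{s<S}\frac{\alpha^2}{\epsilon_s^2}\le q^2+Sq+S\sum_\ell\sqrt{\ell q}+Sh^2\le C\big(H^2+S(H+h^2)\big).
\]
The choice of $B$ gives $\omega h^2\le\omega+4\omega\nu_B/R\le\omega+4\sqrt{\omega\bar\nu/(\tau R)}$. The minibatches take at most $2SB/\tau$ rounds, and the warm start takes at most $C\gamma^{-3}(1+\omega)S$. Adding the round counts of Lemma~\ref{lem:robust} gives $C\gamma^{-3}\mathcal T(\omega)$.

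\textbf{Finite messages.} An element of $\Sigma$ takes $O(k\ln(ed/k))$ bits. Let clients round their magnitudes down to multiples of $\iota=\alpha\sqrt R/n^2$. Each pass is then an exact pass on inputs that have moved by at most $\iota$, which changes $x$ and $\sqrt V$ by at most $\iota$. The bound of Lemma~\ref{lem:robust} gains an additive term $C\iota/\gamma\le Cn\iota$. A path in the tree has at most $2+\log_2q\le Cn$ steps, and both the warm start and \eqref{eq:root} contract by $1/2$. So \eqref{eq:err} persists with a larger $C$, and we fix $\alpha$ for that constant.

Next, let clients cap their magnitudes at a value $\Lambda$. If the order statistic that defines $\lambda$ ever equals $\Lambda$, the server stops and returns $\theta^0$. Until then, the run agrees with the uncapped run. This order statistic has rank greater than $f$, so stopping requires a benign magnitude of at least $\Lambda$.

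The uncapped run has at most $(nS)^C$ passes. By \eqref{eq:final}, \eqref{eq:err}, the bound $\sigma_0^2\le nR$ and the recursion in Appendix~\ref{app:lemma}, every benign magnitude in it has second moment at most $(nS)^CR$. For $\Lambda=(nS)^{C'}\sqrt R$ with a large universal $C'$, Markov's inequality bounds the stopping probability by $1/S$. Stopping adds at most $2\mu D/S\le R/2$ to the error in \eqref{eq:final}. A magnitude now takes $O(\ln(nS))$ bits. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The hard loss is a chain of $N$ stages. Passing stage $j$ requires a query correlated with a hidden vector $u_j$, of which each client has only a noisy copy. We first bound the cost of one stage, then construct the chain.

\subsubsection{The cost of one stage}
\begin{lemma}\label{lem:comm}
There is a universal $C_1\ge1$ with the following property. Let $U,Z_1,\dots,Z_n$ be independent $N(0,I_m)$ vectors, and give client $i$ the input $X_i=U+\varsigma Z_i$. The clients run a deterministic interactive protocol with a public transcript $\Pi$ of $\Lambda$ bits. They then name $Q\ge2$ vectors $y_a$ in the unit ball, where $y_a$ is a function of $\Pi$ and of the input of one fixed client $i(a)$. If $\varsigma^2\ge C_1(1+\Lambda/m)$ and $m\ge C_1n\ln Q$, then
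\[
\Pr\big(\max_a\ip U{y_a}\ge\sqrt m/80\big)\le1/10 .
\]
\end{lemma}
\begin{proof}
The inputs producing a given transcript form a product set. Given $(U,\Pi)$, the $Z_i$ are therefore independent Gaussians conditioned on sets whose probabilities multiply to $\Pr(\Pi\mid U)$. Apply (F3) independently for each $i$. This writes $Z_i=G_i+D_i$, where, given $(U,\Pi)$, the pairs $(Z_i,G_i)$ are independent and each $G_i$ is standard Gaussian. Moreover,
\[
\sum_i\E\|D_i\|^2\le2\,\E\ln\frac1{\Pr(\Pi\mid U)}\le2\Lambda .
\]
For $i\ne j$, conditional independence gives
\[
\E\ip{D_i}{D_j}=\E\big\langle\E[Z_i\mid U,\Pi],\E[Z_j\mid U,\Pi]\big\rangle=\E\ip{Z_i}{Z_j}=0 .
\]
Hence $\E\|\sum_iD_i\|\le\sqrt{2\Lambda}$.

The Gaussian vector $Y=U-\varsigma^{-1}\sum_iZ_i$ has covariance $(1+n/\varsigma^2)I$. It is uncorrelated with all the $X_i$, so it is independent of all the $y_a$. Write
\[
\ip U{y_a}=\ip Y{y_a}+\frac1\varsigma\Big\langle\sum_iD_i+G_{i(a)}+\sum_{i\ne i(a)}G_i,\ y_a\Big\rangle .
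\]
Given $(U,\Pi,Z_{i(a)})$, the vector $y_a$ is fixed and the last sum has law $N(0,(n-1)I)$. Also $\E\max_i\|G_i\|\le\sqrt m+\sqrt{2\ln n}$. By (F1),
\[
\E\max_a\ip U{y_a}_+\le C\Big(\sqrt{\ln Q}+\frac{\sqrt\Lambda+\sqrt m+\sqrt{n\ln Q}}\varsigma\Big)\le C\sqrt{m/C_1}.
\]
Markov's inequality finishes the proof.
\end{proof}

\subsubsection{The hard function}
Let $m=\lfloor d/2\rfloor$ and write points as $(x,y)\in\R^m\times\R^m$, ignoring one coordinate if $d$ is odd. The starting point is $0$. Let $\psi(z)$ equal $0$ for $z\le1$, $\sin^2(\pi(z-1)/2)$ on $[1,2]$, and $1$ for $z\ge2$. Then
\[
(\psi')^2=\pi^2\psi(1-\psi),\qquad 0\le\psi'\le\pi/2,\qquad |\psi''|\le\pi^2/2\ \text{ a.e.}
\]
Put $\phi(z)=\psi((z+9)/6)$. Then $\phi'\ge1/8$ on $[-2,2]$ and $\phi'=0$ outside $(-3,3)$. Put $P(y)=(1-\psi(\|y\|/20))y$. Then $P(y)=y$ for $\|y\|\le20$, $\|P\|\le40$, and the Jacobian of $P$ is symmetric, Lipschitz and of norm at most $\pi$.

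For $t\in\R^N$, set $p_0=1$ and $p_l=\psi(t_l)$, and define
\[
w_j(t)=p_j\prod_{l>j}(1-p_l),\qquad0\le j\le N .
\]
If each index $l$ is selected independently with probability $p_l$, then $w_j$ is the probability that $j$ is the last selected index. In particular $\sum_jw_j=1$.

Take orthonormal $e_1,\dots,e_N\in\R^m$ and put $t_l=\ip{e_l}x$. Take vectors $u_j,v_j\in\R^m$ for $0\le j<N$. With $\rho=6\sqrt N$ and a large universal constant $A$, define
\begin{align*}
F_v(t,y)&=\sum_{l=1}^N\big[\min\{t_l+1,0\}^2-200\psi(t_l)\big]-\sum_{j=0}^{N-1}w_j(t)\big[\ip{v_j}{P(y)}+\psi(\ip{u_j}{P(y)})\,\phi(t_{j+1})\big],\\
G_v(x,y)&=\big(1-\psi(\|x\|/(2\rho))\big)F_v(t,y)+A(\|x\|-\rho)_+^2+\tfrac12\|y\|^2 .
\end{align*}
The function $G_v$ is affine in $v$. We call $\psi(\ip{u_j}{P(y)})\phi(t_{j+1})$ the $j$-th \emph{gate}.

\begin{lemma}\label{lem:hard}
Suppose that $3\le\|u_j\|^2\le5$ for all $j$.
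\begin{enumerate}[label=(\roman*)]
\item The norm and the Lipschitz constant of $\nabla(G_v-G_{v'})$ are at most $C\max_j\|v_j-v_j'\|$.
\item $\nabla G_u$ is $C$-Lipschitz. If $\max_j\|v_j\|\le4$, then $G_v(0)-\inf G_v\le CN$.
\item $\|\nabla G_u(x,y)\|>1/50$ whenever $\|x\|\ge4\rho$ or $t_N<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The weights.} Let $\Phi=\sum_{j=0}^Nw_jc_j$ for constants $|c_j|\le1$. It is multilinear in $p$. The derivative $\partial\Phi/\partial p_l$ equals $\prod_{r>l}(1-p_r)$ times a factor in $[-2,2]$ that depends only on $p_1,\dots,p_{l-1}$. Hence
\begin{equation}\label{eq:w}
|\partial_l\Phi|\le2\psi'(t_l),\qquad \|\nabla\Phi\|^2\le4\pi^2\sum_lw_l\le4\pi^2 .
\end{equation}
The diagonal Hessian entries are at most $\pi^2$ in absolute value. For $l<l'$,
\[
(\partial_l\partial_{l'}\Phi)^2\le4\pi^4\,p_lp_{l'}\prod_{r>l,\ r\ne l'}(1-p_r).
\]
The right side is $4\pi^4$ times the probability that $l,l'$ are the last two selected indices. These probabilities sum to at most $1$, so $\nabla\Phi$ is $C$-Lipschitz.

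Now let the $c_j$ be functions whose values, gradients and gradient Lipschitz constants are at most $a$. The gradient of $\sum_jw_jc_j$ is $\sum_jc_j\nabla w_j+\sum_jw_j\nabla c_j$. Varying one factor at a time shows that $\sum_jw_jc_j$ obeys the same three bounds with $Ca$.

\emph{Parts (i) and (ii).} The cutoff factor in $G_v$ has gradient $O(N^{-1/2})$ and Hessian $O(N^{-1})$. Together with the last paragraph, this gives (i). On $\|x\|\le4\rho$ we have $|F_u|\le CN$ and $\|\nabla F_u\|\le C\sqrt N$, and $\nabla F_u$ is $C$-Lipschitz. The product rule gives the smoothness claim in (ii). The gap bound follows from $G_v(0)=0$ and $G_v\ge-200N-161$.

\emph{Part (iii).} Suppose $\|\nabla G_u(x,y)\|\le c_0:=1/50$. The first summand of $G_u$ has gradient at most $C\sqrt N$ everywhere, with $C$ independent of $A$. For large $A$ this forces $\|x\|<2\rho$, where the cutoff equals $1$. It remains to derive a contradiction from $t_N<1$.

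The brackets multiplying the $w_j$ in $F_u$ are at most $91$ in absolute value. By \eqref{eq:w},
\begin{equation}\label{eq:sign}
\partial_lF_u\le2\min\{t_l+1,0\}-\psi'(t_l)-w_{l-1}\psi(\ip{u_{l-1}}{P(y)})\phi'(t_l).
\end{equation}
All three terms are nonpositive. Also $\partial_lF_u=0$ when $t_l\ge3$. Thus $t_l\,\partial_lF_u\ge0$ whenever $|t_l|\ge3$.

We have $\nabla_xG_u=\sum_l(\partial_lF_u)e_l+\lambda x$, where $\lambda\ge0$, and $\lambda=0$ unless $\|x\|>\rho$. Let $x'=x-\sum_{l:|t_l|<3}t_le_l$. Taking the inner product with $x'$ gives $\lambda\|x'\|\le c_0$. If $\lambda>0$, then $\|x-x'\|\le3\sqrt N\le\|x\|/2$. So $\lambda\|x\|\le2c_0$ in all cases, and
\begin{equation}\label{eq:small}
\|\nabla_tF_u\|\le3c_0 .
\end{equation}

By \eqref{eq:sign}, $\sum_l\psi'(t_l)^2\le9c_0^2$, which implies $\sum_l\min\{p_l,1-p_l\}\le2c_0^2$. Let $j$ be the last index with $p_j>1/2$. Then $w_j\ge1-2c_0^2$, and $j<N$ because $t_N<1$. We have $t_{j+1}\le3/2$ by the choice of $j$, and $t_{j+1}\ge-2$ by \eqref{eq:sign} and \eqref{eq:small}.

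Finally, $\nabla_yG_u=y-\nabla P(y)\,a$, where $a=\sum_{l<N}w_la_lu_l$ with $1\le a_l\le1+\pi/2$. Since $\|a\|<6$, we get $\|y\|<6\pi+c_0<20$. Hence $P(y)=y$ and $\|y-a\|\le c_0$, so
\[
\ip{u_j}y\ge3w_j-13(1-w_j)-\sqrt5\,c_0>2 .
\]
Now \eqref{eq:sign} gives $|\partial_{j+1}F_u|\ge w_j/8>3c_0$, contradicting \eqref{eq:small}.
\end{proof}

\textbf{What a query reveals.} Let $G_v^{(j)}$ be obtained from $G_v$ by setting $p_l=0$ and deleting the $l$-th summand of the first sum of $F_v$, for all $l>j$. Call a point \emph{$j$-regular} if $\|x\|\ge4\rho$ or $|t_l|<1$ for all $l>j$. For $j<N$, call it a \emph{$j$-hit} if $\ip{u_j}{P(y)}\ge1$. The definitions give two facts.
\begin{itemize}[leftmargin=*]
\item At a $j$-regular point, $\nabla G_v=\nabla G_v^{(j)}$.
\item The gradient $\nabla G_v^{(j)}$ involves only $e_{\le j}$, $u_{<j}$ and $v_{\le j}$, except at a $j$-hit, where the $j$-th gate also brings in $u_j$ and $e_{j+1}$.
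\end{itemize}

\textbf{Scaling.} Take $\B=[n]$ and $H=\sqrt{\bar\zeta/R}\le\sqrt n$. Draw $(e_l)$ uniformly among orthonormal systems, and put $u_j=2U_j/\sqrt m$ with independent $U_j\sim N(0,I_m)$. Client $i$ receives vectors $v_i=(v_{ij})_j$, specified below, whose mean over the clients is $\bar v$. For a parameter $1\le\sigma\le c_1H$, set
\[
\varepsilon=200\sqrt R,\qquad \ell=\frac{C_2\sigma\varepsilon}\mu,\qquad N=\Big\lfloor\frac{c_2\mu D}{\sigma R}\Big\rfloor,\qquad \cL_i(\theta)=\varepsilon\ell\,G_{v_i}(\theta/\ell).
\]
We identify a query $\theta$ with $(x,y)=\theta/\ell$. Call the instance \emph{valid} if, for all $i$ and $j$,
\[
3\le\|u_j\|^2\le5,\qquad\|v_{ij}-u_j\|\le4\sigma,\qquad\|\bar v_j-u_j\|\le4\sigma/\sqrt n .
\]
Choose $c_1\le1/10$ small, $C_2$ large and then $c_2$ small. By Lemma~\ref{lem:hard}, a valid instance with $N\ge1$ satisfies Assumptions~\ref{a1} and~\ref{a3}, has gap at most $D$, and obeys
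\begin{equation}\label{eq:big}
\|\nabla\cL_\B\|\ge\varepsilon/100=2\sqrt R\quad\text{at every $(N-1)$-regular point.}
\end{equation}
By hypothesis, $H$ and $\mu D/R$ exceed any universal constant we need.

To contradict resilience, it suffices to show that with probability at least $1/2$ the instance is valid and the output has gradient norm at least $2\sqrt R$. Some valid instance then has error at least $2R$. Let $Q=n\tau T+1$, which counts all queries and the output.

\subsubsection{The terms caused by limited communication}
Let $v_{ij}=u_j+2\sigma Z_{ij}/\sqrt m$ with independent standard Gaussian $Z_{ij}$. A query by client $i$ returns $\varepsilon\nabla G_{v_i+\xi}$, where $\xi_j=2\sigma'Z_j'/\sqrt m$ and the standard Gaussian $Z_j'$ are fresh for each query. This oracle is unbiased. By Lemma~\ref{lem:hard}(i) and (F1), its variance is at most $CR\sigma'^2$. We take $\sigma'^2=c\bar\nu/R$, so that Assumption~\ref{a2} holds. The instance is valid except with probability $CnNe^{-cm}\le1/20$.

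We claim that if $N\ge1$ and an integer $r\ge1$ satisfies
\begin{equation}\label{eq:r}
\sigma^2+\frac{\sigma'^2}{r\tau}\ge C_1\Big(1+\frac{(r-1)nb}m\Big),
\end{equation}
then every resilient algorithm has $T>Nr/2$, even with no attack.

\textbf{An ideal run.} Order the queries by round, then by client, then by local step. Keep a counter $j$, initially $0$, and answer each query using $G^{(j)}$ in place of $G$. After answering a $j$-hit, increase the counter by one.

A point chosen while the counter is below $l$ does not depend on $e_l,\dots,e_N$. Given $e_{<l}$, the vector $e_l$ is uniform on the unit sphere of a space of dimension at least $m-N$. By (F4), except with probability
\begin{equation}\label{eq:reg}
2QN\exp\big(-(m-N)/(32\rho^2)\big)\le1/40,
\end{equation}
every query and the output are regular for the current counter. The ideal and true runs then coincide.

\textbf{Each stage is slow.} Call stage $j$ \emph{short} if the counter reaches $j$ in some round $t$ and leaves $j$ before round $t+r$. Condition on all randomness except $U_j$, the vectors $(Z_{ij})_i$ and the $j$-th components of the query noise. This fixes the run until the counter reaches $j$.

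Continue through round $\min\{t+r-1,T\}$ with the counter frozen and the $j$-th gate deleted. The query points agree with those of the ideal run up to and including the first $j$-hit. The answers to client $i$ depend on the remaining randomness only through $r\tau$ vectors of the form $U_j+\sigma Z_{ij}+\sigma'Z'$. Condition also on their deviations from their average. These deviations are independent of $U_j$ and of the averages. The only private input left to client $i$ is then its average $U_j+\varsigma Z_i$, where $\varsigma^2$ is the left side of \eqref{eq:r}.

At most $(r-1)nb$ bits are uploaded between the start of the stage and the last of these queries. A $j$-hit gives $\ip{U_j}{P(y)/40}\ge\sqrt m/80$. By Lemma~\ref{lem:comm}, stage $j$ is short with probability at most $1/10$.

With probability at least $4/5$, fewer than $N/2$ stages are short. If $T\le Nr/2$, the counter then ends below $N$. Together with validity, \eqref{eq:reg} and \eqref{eq:big}, this contradicts resilience and proves the claim.

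\textbf{Choice of parameters.} Write $\omega=d/(nb)$. First take $\sigma^2=C_1$ and $r=\max\{1,\lfloor(m\sigma'^2/(C_1nb\tau))^{1/2}\rfloor\}$. Then \eqref{eq:r} holds, and
\begin{equation}\label{eq:l1}
T\ge c\,\frac{\mu D}R\Big(1+\sqrt{\frac{\omega\bar\nu}{\tau R}}\Big).
\end{equation}
Next take $\sigma=c_1H$, so that $\sigma^2\ge2C_1$, and $r=1+\lfloor m\sigma^2/(2C_1nb)\rfloor$. If $N\ge1$, the claim gives
\begin{equation}\label{eq:l2}
T\ge c\,\frac{\mu D}R\,\omega H .
\end{equation}

For the additive term, keep $\sigma=c_1H$, draw only $u_0$ and the $v_{i0}$, and use exact gradients of
\[
\cL_i(x,y)=\tfrac\mu2\|(x,y)\|^2-\varepsilon\ip{v_{i0}}y .
\]
A valid instance satisfies the assumptions and has gap at most $8\varepsilon^2/\mu\le D$. If the output has gradient norm below $2\sqrt R$, then $\|\mu y/\varepsilon-u_0\|\le1/2$, so $\mu y/\varepsilon$ is a $0$-hit. By Lemma~\ref{lem:comm}, this has probability at most $1/10$ when $nbT\le m\sigma^2/(2C_1)$. Therefore
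\begin{equation}\label{eq:l3}
T\ge c\,\omega H^2 .
\end{equation}
If $N=0$ in the second choice of parameters, then $\mu D/R\le CH$, and \eqref{eq:l3} implies \eqref{eq:l2}. So \eqref{eq:l2} holds in all cases.

\subsubsection{The term caused by noise and the attacker}
Take $\sigma=1$ and $v_i=u$ for every client. Each query draws a fresh coin $\chi\sim\mathrm{Bernoulli}(p)$ and returns $\varepsilon\nabla G_{\chi u/p}$. The oracle is unbiased, with variance at most $CR(1-p)/p$ by Lemma~\ref{lem:hard}(i). We may assume $\bar\nu>0$ and take $p=\min\{1,CR/\bar\nu\}$.

Give each client a \emph{level}, initially $0$, which rises by one whenever its coin equals $1$, up to a maximum of $N$. After the queries of a round, let $J$ be the $(f+1)$-th largest level. The mobile attacker replaces by a fixed string the messages of the at most $f$ clients with level above $J$. All levels below $J$ are then raised to $J$, and the server is given level $J$. The levels depend only on the coins.

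In an ideal run, answer a query at level $j$ using $G^{(j)}_{\chi u/p}$ with its $j$-th gate deleted. Condition on the coins and on the randomness of the algorithm. By induction, the state of any party at level $j$ is a function of $e_{\le j}$ and $u_{<j}$. Indeed, an answer with $\chi=0$ involves nothing else, an answer with $\chi=1$ adds only $u_j$, and every delivered message comes from a level of at most $J$.

A query at level $j$ is thus independent of $u_j$, and is a $j$-hit with probability at most $e^{-cm}$. The bound \eqref{eq:reg} applies as before. With probability at least $9/10$, the instance is valid, the ideal and true runs coincide, and the output is regular for the level of the server.

When $J$ first becomes at least $j$, at least $f+1$ clients have passed from level $j-1$ to level $j$ by their own coins. Reaching $J=N$ therefore requires at least $(f+1)N$ coins equal to $1$. Their expected number is $pn\tau T$. If this is at most $(f+1)N/5$, then $J<N$ with probability at least $4/5$, and \eqref{eq:big} contradicts resilience. Hence
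\begin{equation}\label{eq:l4}
T\ge c\,\frac{\mu D}R\cdot\frac{(f+1)\bar\nu}{n\tau R}.
\end{equation}
With $0$ in place of $f$, the same argument overwrites no message, so it applies in the static case. Averaging \eqref{eq:l1}--\eqref{eq:l4} and using $H\ge1$ proves both statements of Theorem~\ref{thm:lower}. \qed

\end{document}
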